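\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SO}{SO}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Douglas--Rachford algorithm without constraint qualifications:
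linear convergence at almost every contact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
When two closed convex sets merely touch, the usual constraint qualification
fails and projection methods can be slow. A planar case study by Bauschke, Dao,
Noll and Phan indicated that the Douglas--Rachford algorithm handles this
situation better than alternating projections. We prove that it converges
linearly, from every starting point, in \emph{almost every position in which the
sets touch}. This holds in every finite dimension and requires only that the
second set have an interior point.

The result is quantitative. Let a convex body touch a compact convex set, or an
affine subspace, in a random position with log-Lipschitz density, and start at
the centre of a ball contained in the body. Then the expected number of steps
needed to reach residual $\ve$ is at most $\log^2(2/\ve)$ times a polynomial in
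the dimension, the Lipschitz constant and the ratio of outer to inner radius.
The underlying tail estimate has optimal order. In contrast, at a one-point
contact of two $C^{1,1}$ bodies, alternating projections either finish in one
step or converge no faster than $n^{-1/2}$.
\end{abstract}

\section{Introduction}

\subsection*{Two algorithms}

Let $X=\RR^d$, where $d\geq2$, with closed unit ball $\BB$. Let $A$ and $B$ be
closed convex subsets of $X$ that have a common point. We write $P_A$ for the
projector onto $A$ and $R_A=2P_A-\Id$ for the reflector. Two classical methods
find a point of $A\cap B$.

\begin{fact}[method of alternating projections (MAP)]
{\rm(See \cite{Bregman}.)} If $x_0\in A$ and $x_{n+1}=P_AP_Bx_n$, then
$(x_n)_\nnn$ converges to a point of $A\cap B$.
\end{fact}

\begin{fact}[Douglas--Rachford algorithm (DRA)]\label{f:dra}
{\rm(See \cite{LM,BC} and \cite[Fact~1.4]{BDNP}.)}
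The operator $T=\Id-P_A+P_BR_A$ is firmly nonexpansive, and
$\Fix T=(A\cap B)+N_{A-B}(0)$. Given $z_0\in X$, set
\begin{equation}
a_n=P_Az_n,\qquad b_n=P_BR_Az_n,\qquad z_{n+1}=Tz_n=z_n-a_n+b_n.
\end{equation}
Then $z_n\to z_\infty\in\Fix T$, $a_n\to P_Az_\infty\in A\cap B$, and
$\|z_n-z_\infty\|\leq2\,d_{\Fix T}(z_n)$.
\end{fact}

Throughout, \emph{linear convergence} means that the error is $O(q^n)$ for some
$q<1$.

\subsection*{Goal and contributions}

DRA converges linearly under the constraint qualification
$\ri A\cap\ri B\neq\varnothing$ \cite{BNP,Phan}. Bauschke, Dao, Noll and Phan
\cite{BDNP} examined a family of problems in which it fails: $A$ is the
horizontal axis in $\RR^2$, and $B$ is an epigraph touching it. For the epigraph
of $|x|^p/p$ with $p>1$, MAP is always sublinear. DRA is superlinear for $p<2$,
linear for $p=2$, and sublinear for $p>2$. They asked what happens in higher
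dimensions and for other convex sets.

We show that the slow case is exceptional, whatever the shape of the sets. A
random perturbation of the data is of no use for this purpose, because it
destroys the contact. We therefore put a probability measure on the touching
positions themselves. Let $L$ be a proper linear subspace of $X$, let
$\beta\in\left]0,1\right]$, and assume that
\begin{equation}\label{e:AB}
\boxed{\;L\subseteq A\subseteq L+\BB\quad\text{and}\quad
\beta\BB\subseteq B\subseteq\BB.\;}
\end{equation}
Up to translation and scaling, this covers every compact convex set $A$
(take $L=\{0\}$) and every proper affine subspace (take $A=L$), together with
every convex body $B$. Set $Y=L^\perp$, $m=\dim Y$ and $A_0=A\cap Y$, so that
$A=A_0+L$. Let $S_Y$ be the unit sphere of $Y$, and let
$\Omega=\SO(d)\times S_Y$. For $\omega=(Q,\theta)\in\Omega$, let $\gamma_Q$ be
the gauge of the convex body $C_Q=A_0-P_YQB$ in $Y$, and set
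\begin{equation}
\boxed{\;t=\theta/\gamma_Q(\theta)\quad\text{and}\quad B_\omega=QB+t.\;}
\end{equation}
Thus we rotate $B$ by $Q$ and bring it in from the direction $\theta$ until it
hits $A$. Up to translations along $L$, the sets $B_\omega$ are \emph{precisely}
the rotated and translated copies of $B$ that meet $A$ and violate the
constraint qualification.

Let $\PP$ be a probability measure on $\Omega$ with density $w>0$ relative to
the uniform one. Using the operator norm for matrices, we assume that
\begin{equation}\label{e:w}
\boxed{\;\Big|\log\frac{w(Q,\theta)}{w(Q',\theta')}\Big|
\leq\Lambda\big(\|Q-Q'\|+\|\theta-\theta'\|\big),
\quad\text{and we set}\quad M=d+\Lambda+\frac1\beta.\;}
\end{equation}
The choice $\Lambda=0$ gives an \emph{average case analysis}. For large
$\Lambda$, the measure may be concentrated near any prescribed contact, which
gives a \emph{smoothed analysis} in the sense of \cite{ST}; see
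Remark~\ref{r:smoothed}.

\begin{theorem}[main result]\label{t:main}
There is an absolute constant $c$ such that, under \eqref{e:AB}--\eqref{e:w},
the following hold for DRA applied to $(A,B_\omega)$:
\begin{enumerate}
\item For almost every $\omega$, the set $A\cap B_\omega$ is a single point
$\bar x$, and $(z_n)_\nnn$ and $(a_n)_\nnn$ converge linearly for every
$z_0\in X$.
\item Let $\delta\in\left]0,1\right[$. With probability at least $1-\delta$, we
have for all $n\geq1$
\begin{align}
\|a_n-\bar x\|&\leq2\exp(-\delta n/M^c)&&\text{if $z_0=t$},\label{e:main1}\\
\|a_n-\bar x\|&\leq\frac{M^c\max\{1,\|z_0-\bar x\|^2\}}{\delta n}
&&\text{for every $z_0\in X$}.\label{e:main2}
\end{align}
\item Let $z_0=t$ and $\ve\in\left]0,1\right]$, and let $n(\ve)$ be the first
index with $\|a_n-b_n\|\leq\ve$. Then
\begin{equation}
\EE\,n(\ve)\leq M^c\log^2(2/\ve).
\end{equation}
\end{enumerate}
\end{theorem}

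The qualitative statement needs no boundedness.

\begin{corollary}\label{c:main}
Let $A$ be any nonempty closed convex set, and let $B$ be any closed convex set
with nonempty interior. For almost every $Q\in\SO(d)$, there is a set of
$(d-1)$-dimensional Hausdorff measure zero such that, for every $t\in A-QB$
outside this set, DRA applied to $(A,QB+t)$ converges linearly from every
starting point.
\end{corollary}

The dependence on $\delta$ in \eqref{e:main1} is optimal
(Example~\ref{ex:sharp}); we do not try to optimize $c$. Neither the
exceptional set nor the rotations can be omitted, and no linear rate is in
general uniform over all starting points (Remark~\ref{r:limits}). We also
determine the possible exact rates of DRA at almost every contact when
$z_\infty\neq\bar x$ (Theorem~\ref{t:exact}).

Let us compare with earlier work. Borwein, Li and Tam \cite{BLT} asked for
classes of convex sets on which DRA has a rate without a constraint
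qualification, and they obtained sublinear rates for sets described by convex
polynomials. Local linear convergence is known for partly smooth problems
\cite{LFP} and for semidefinite programs \cite{KJY}, under nondegeneracy or
strict complementarity of the limit. Theorem~\ref{t:main} assumes no such
structure and nothing about the limit. Genericity results such as \cite{DIL},
and probabilistic analyses of condition numbers such as \cite{AL,BCL}, exploit
the fact that a random instance avoids the ill-posed ones. Here every instance
is ill-posed.

Several ingredients are classical. Random touching positions go back to Firey
\cite{Firey}; see also \cite{SW}. Obtaining second-order bounds for convex
functions from a maximal inequality is a standard device, and our two growth
conditions are related in spirit to Fercoq's error bound for the smoothed gap
\cite{Fercoq}. The main new steps are a mean square bound for the speed of the
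contact point (Proposition~\ref{p:speed}), which leads to the optimal tail, and
the analysis of DRA for every possible limit (Theorem~\ref{t:dra}).

\subsection*{Organization}

Section~\ref{s:aux} contains auxiliary results. In Section~\ref{s:contact} we
attach a condition number to a contact and estimate its distribution.
Section~\ref{s:map} gives a best case estimate for MAP. In Section~\ref{s:dra}
we analyze DRA and prove the results above. We write $\sigma_C$, $d_C$ and $N_C$
for the support function, distance function and normal cone of a set $C$.

\section{Auxiliary results}\label{s:aux}

Given an orthonormal basis $(e_i)$ of a subspace of $X$, we call the matrices
$J=e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}$, where $i<j$, its \emph{generators}.
Each $e^{\phi J}$ is a plane rotation by the angle $\phi$. For $x,y$ in the
subspace, Lagrange's identity reads
\begin{equation}\label{e:lagrange}
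\sum_J\scal{Jx}{y}^2=\|x\|^2\|y\|^2-\scal{x}{y}^2.
\end{equation}
We shall work along one circle $\phi\mapsto e^{\phi J}$ at a time, which keeps
all constants polynomial in $d$. The following weighted forms of standard
inequalities are proved in Appendix~\ref{a:circle}.

\begin{proposition}[estimates on a circle]\label{p:circle}
Let $\ell\geq1$, and let $\psi$ be a positive function on $\RR/2\pi\mathbb Z$
whose logarithm is $\ell$-Lipschitz. Then the following hold:
\begin{enumerate}
\item Let $\nu$ be a finite positive measure, let $K>0$, and let $U$ be the set
of all $\phi$ such that $\nu(\left]\phi-\tau,\phi+\tau\right[)>K\tau$ for some
$\tau\in\left]0,1/\ell\right]$. Then
$\int_U\psi\leq4e^2K^{-1}\int\psi\,d\nu$.
\item If $F$ is $\alpha$-Lipschitz and $F''\leq\alpha$ as a distribution, then
$\int\psi\,d|F''|\leq\alpha(2+\ell)\int\psi$.
\item If $p>0$ is a finite sum of squares of real trigonometric polynomials of
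degree at most $2$, then $\int\psi\,(p')^2/p\leq c_0\ell^2\int\psi p$, where
$c_0$ is an absolute constant.
\end{enumerate}
\end{proposition}

\begin{fact}[Pituk]\label{f:pituk}
{\rm(See \cite{Pituk}.)} Suppose that $y_{n+1}=(D+D_n)y_n$ in $\RR^d$, where $D$
and $D_n$ are matrices and $D_n\to0$. Then either $y_n=0$ eventually, or
$\|y_n\|^{1/n}$ converges to the modulus of an eigenvalue of $D$.
\end{fact}

\section{Regular contacts}\label{s:contact}

\begin{definition}[regular contact]\label{d:reg}
Let $\kappa\geq1$. Two closed convex sets $A$ and $B$ have a
\emph{$\kappa$-regular contact} if there are $\bar x\in A\cap B$ and a unit
vector $u$ such that, for all $a\in A$, $b\in B$ and $a^*,b^*\in X$ with
$\|a^*\|=1$,
\begin{gather}
\scal{a-\bar x}{u}\leq0\leq\scal{b-\bar x}{u},\label{e:sep}\\
\|b-\bar x\|^2\leq\kappa\big(\scal{b-a}{u}+\|a-b\|^2\big),\label{e:P}\\
\|a^*-u\|^2\leq\kappa\big(\sigma_{A-\bar x}(a^*)+\sigma_{B-\bar x}(b^*)
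+\|a^*+b^*\|^2\big).\label{e:D}
\end{gather}
\end{definition}

Informally, \eqref{e:P} excludes a tangent direction in which both sets are
flat, and \eqref{e:D} excludes one in which both are sharp. Taking $a=b$ and
$b^*=-a^*$ shows that
\begin{equation}\label{e:unique}
A\cap B=\{\bar x\}\quad\text{and}\quad N_{A-B}(0)=\RR_+u.
\end{equation}

For the rest of this section we assume \eqref{e:AB}--\eqref{e:w}. Let
$\kappa(\omega)\in[1,+\infty]$ be the infimum of all $\kappa$ for which $A$ and
$B_\omega$ have a $\kappa$-regular contact. We write $\xi\lesssim\zeta$ if
$\xi\leq M^c\zeta$ with an absolute constant $c$. Since $M\geq3$, this notation
absorbs absolute factors.

\begin{theorem}[tail estimate]\label{t:tail}
For every $K\geq1$, we have $\PP\{\kappa(\omega)>K\}\lesssim1/K$.
\end{theorem}

The proof occupies the remainder of the section. The bound does not involve
curvature, so we can begin by smoothing.

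\begin{proposition}[reduction to smooth sets]\label{p:smooth}
The function $\kappa$ is measurable. It suffices to prove Theorem~\ref{t:tail}
when $\sigma_{A_0}$ is smooth on $Y\smallsetminus\{0\}$, $\sigma_B$ is smooth on
$X\smallsetminus\{0\}$, and $\nabla^2\sigma_B(x)$ is positive definite on
$x^\perp$ for all $x\neq0$.
\end{proposition}
\begin{proof}
The vector $t$ depends continuously on $(A_0,B,\omega)$, where sets carry the
Hausdorff metric. Along a convergent sequence of such triples with
$\kappa$-regular contacts, a subsequence of the pairs $(\bar x,u)$ converges,
and \eqref{e:sep}--\eqref{e:D} pass to the limit. (The right side of \eqref{e:D}
is $+\infty$ unless $a^*\in Y$.) Hence $\kappa$ is lower semicontinuous in
$(A_0,B,\omega)$. By Fatou's lemma, the tail estimate passes to Hausdorff limits.

Now average $\sigma_B$ over $\SO(d)$, and $\sigma_{A_0}$ over $\SO(Y)$, against
smooth probability densities concentrated near the identity. Then replace $B$ by
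$(1-\ve)B+\ve\BB$. These operations preserve \eqref{e:AB} and give arbitrarily
close sets with the required properties.
\end{proof}

We assume this smoothness until the end of the section. Then $C_Q$ has a smooth
boundary in $Y$, and $\beta\BB\cap Y\subseteq C_Q\subseteq2\BB$. Let $u\in S_Y$
be its outer normal at $t$, and set $H=Y\cap u^\perp$ and
\begin{equation}
\boxed{\;\bar b=\nabla\sigma_{QB}(-u),\qquad W=\nabla^2\sigma_{QB}(-u),\qquad
G=\big(\nabla^2\sigma_{A_0}(u)+P_HW\big)\big|_H.\;}
\end{equation}
We have $t=\nabla\sigma_{A_0}(u)-P_Y\bar b$ and
$\beta\leq\scal{t}{u}\leq\|t\|\leq2$. The point $\bar x=\bar b+t$ lies in
$A\cap B_\omega$, and \eqref{e:sep} holds for $(A,B_\omega)$. For fixed $Q$, the
map $u\mapsto t$ has the positive definite derivative $G$, and $t\mapsto\theta$
has Jacobian $\scal{t}{u}\|t\|^{-m}$. Hence
\begin{equation}\label{e:law}
d\PP=\Phi(Q,t)\scal{t}{u}\det G\;dQ\,du,\quad\text{where}\quad
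\Phi(Q,y)=\frac{w(Q,y/\|y\|)}{\|y\|^m}.
\end{equation}
Here $dQ$ and $du$ are the uniform probability measures, and $\det G=1$ if
$m=1$. By \eqref{e:w}, whenever $\|y\|,\|y'\|\geq\beta$,
\begin{equation}\label{e:Phi}
|\log\Phi(Q,y)-\log\Phi(Q',y')|\leq M^2\big(\|Q-Q'\|+\|y-y'\|\big).
\end{equation}
If $\theta$ moves while $Q$ stays fixed, then $t'=Gu'$ and $\bar b'=-Wu'$. Thus
\begin{equation}\label{e:S}
\bar b'=-St',\quad\text{where}\quad S=WG^{-1}P_H.
\end{equation}
The matrix $S$ can be very large, as happens when two nearly parallel edges
cross. The next proof identifies its skew part with the logarithmic derivative
of $\det G$ under rotations that fix the normal.

\begin{proposition}[speed of the contact point]\label{p:speed}
The Frobenius norm of $S$ satisfies $\EE\|S\|_F^2\lesssim1$.
\end{proposition}
\begin{proof}
We may assume that $m\geq2$, since otherwise $S=0$. Fix $u$ and an orthonormal
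basis of $u^\perp\subseteq X$. The matrix $S$ annihilates $u$ and has range in
$u^\perp$. Since $0\preceq P_HW|_H\preceq G$, its eigenvalues lie in $[0,1]$.
Therefore
\begin{equation}\label{e:skew}
\|S\|_F^2=\tr S^2+\sum_{i<j}(S_{ij}-S_{ji})^2
\leq d+\sum_{i<j}(S_{ij}-S_{ji})^2.
\end{equation}
Let $J$ be the generator with indices $i<j$, and replace $Q$ by $e^{\phi J}Q$
while keeping $u$ fixed. Because $Ju=0$, the point $\bar b$ becomes
$e^{\phi J}\bar b$, and $W$ becomes $e^{\phi J}We^{-\phi J}$. So $t$ moves with
speed at most $1$, and $\scal{t}{u}$ is constant. By \eqref{e:Phi}, the logarithm
of $\psi=\Phi\scal{t}{u}$ is $2M^2$-Lipschitz in $\phi$. The function $p=\det G$
satisfies, at every $\phi$,
\begin{equation}
p'/p=\tr\big(G^{-1}P_H(JW-WJ)\big)=\tr\big(J(S-S^{\mathsf T})\big)
=2(S_{ji}-S_{ij}).
\end{equation}
Moreover, $G=EE^{\mathsf T}$, where, with $W$ taken at $\phi=0$,
\begin{equation}
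E=\Big[\;\big(\nabla^2\sigma_{A_0}(u)|_H\big)^{1/2}\quad
P_H\big(\Id+(\sin\phi)J+(1-\cos\phi)J^2\big)W^{1/2}\;\Big].
\end{equation}
Every linear combination of $J$ and $J^2$ has rank at most $2$. Each maximal
minor of $E$ is therefore a polynomial of degree at most $2$ in
$(\sin\phi,1-\cos\phi)$. By the Cauchy--Binet formula, $p$ is the sum of the
squares of these minors. Proposition~\ref{p:circle}(3) now yields
\begin{equation}
\int(S_{ij}-S_{ji})^2\,\psi p\,d\phi\lesssim\int\psi p\,d\phi.
\end{equation}
Integrate over $Q$, using the invariance of $dQ$. Then sum over $i<j$ and
integrate over $u$. The claim follows from \eqref{e:law} and \eqref{e:skew}.
\end{proof}

\begin{proposition}[dual growth]\label{p:D}
Let $K\geq2M^2$. Outside an event of probability $\lesssim1/K$, the pair
$(A,B_\omega)$ satisfies \eqref{e:D} with a constant $\kappa\lesssim K$.
\end{proposition}
\begin{proof}
Fix an orthonormal basis of $Y$, and let $J$ be a generator. Let $t(\tau)$ and
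$\bar b(\tau)$ correspond to $(Q,e^{\tau J}\theta)$. The function
$\gamma(\tau)=\gamma_Q(e^{\tau J}\theta)$ takes values in $[1/2,1/\beta]$. As
$\gamma_Q$ is convex and $1/\beta$-Lipschitz, $|\gamma'|\leq1/\beta$ and
$\gamma''\geq-1/\beta$. From $t(\tau)=e^{\tau J}\theta/\gamma(\tau)$ and
$\scal{t'}{u}=0$, we get
\begin{equation}\label{e:t'}
t'=Jt-\frac{\scal{Jt}{u}}{\scal{t}{u}}\,t,\qquad\|t'\|\leq6M,\qquad
\|t''\|\lesssim1+|\gamma''|.
\end{equation}
Set $h=\|t''\|+\|\bar b'\|^2$, a function on $\Omega$. The rotations
$\theta\mapsto e^{\tau J}\theta$ preserve the uniform measure, so we may apply
Proposition~\ref{p:circle} on each orbit, with $\psi=w$ and $\ell=M$, and then
integrate. Part~(2), applied to $-\gamma$, together with \eqref{e:S} and
Proposition~\ref{p:speed}, gives $\EE h\lesssim1$. By part~(1), outside an event
of probability $\lesssim1/K$ we have $\int_{-\tau}^{\tau}h\leq K\tau$ for all
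generators and all $\tau\in\left]0,1/M\right]$. For such $\omega$ and for
$|\tau|\leq1/M$,
\begin{equation}\label{e:test}
\|t(\tau)-t-\tau t'\|\leq K\tau^2\quad\text{and}\quad
\|\bar b(\tau)-\bar b\|^2\leq K\tau^2,
\end{equation}
where $t$, $t'$ and $\bar b$ are taken at $\tau=0$.

It suffices to consider $a^*\in S_Y$. Given $b^*\in X$, put $v=a^*+b^*$,
$\alpha=\scal{a^*}{t'}$ and
$\sigma=\sigma_{A-\bar x}(a^*)+\sigma_{B_\omega-\bar x}(b^*)\geq0$. Since
$\bar b(\tau)+t(\tau)\in A$ and $\bar b(\tau)+t\in B_\omega$, \eqref{e:test} gives
\begin{equation}
\sigma\geq\scal{a^*}{t(\tau)-t}+\scal{v}{\bar b(\tau)-\bar b}
\geq\tau\alpha-2K\tau^2-\|v\|^2.
\end{equation}
The choice $\tau=\alpha/(4K)$ is admissible and yields
$\alpha^2\leq8K(\sigma+\|v\|^2)$. By \eqref{e:t'},
$\alpha=\scal{a^*-\lambda u}{Jt}$, where $\lambda=\scal{a^*}{t}/\scal{u}{t}$.
The vector $a^*-\lambda u$ is orthogonal to $t$. Summing over $J$ and using
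\eqref{e:lagrange}, we obtain
\begin{equation}\label{e:line}
\xi^2\lesssim K(\sigma+\|v\|^2),\quad\text{where}\quad\xi=d_{\RR u}(a^*).
\end{equation}
(If $m=1$, then $\xi=0$.) If $\scal{a^*}{u}\geq0$, then
$\|a^*-u\|^2\leq2\xi^2$ and we are done. Otherwise $\|a^*+u\|^2\leq2\xi^2$, and
the points $0\in A$ and $t\in B_\omega$ give
\begin{equation}
\sigma\geq-\scal{a^*}{t}-\scal{v}{\bar b}\geq\beta-3\xi-\|v\|.
\end{equation}
One of $\sigma$, $3\xi$, $\|v\|$ is then at least $\beta/3$. Hence
$\|a^*-u\|^2\leq4\lesssim\sigma+\xi^2+\|v\|^2$, and \eqref{e:line} applies again.
\end{proof}

To obtain the other inequality, we pull the sets slightly apart. Their squared
distance is a semiconcave function of the rotation.

\begin{proposition}[primal growth]\label{p:P}
Let $K\geq2M^2$. Outside an event of probability $\lesssim1/K$, the pair
$(A,B_\omega)$ satisfies \eqref{e:P} with a constant $\kappa\lesssim K$.
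\end{proposition}
\begin{proof}
On $\SO(d)\times\{y\in Y:\beta\leq\|y\|\leq3\}$, consider the measure
$d\mu=\Phi\,dQ\,dy/|S_Y|$, where $|S_Y|$ is the area of $S_Y$. Its total mass is
$\log(3/\beta)$. Fix an orthonormal basis of $X$. For a pair $(Q,y)$ and a
generator $J$, set
\begin{equation}
F(\phi)=\min_{a\in A,\;b\in QB}\tfrac12\|e^{\phi J}b+y-a\|^2
=\min_{a\in A_0,\;b\in QB}\tfrac12\|P_Ye^{\phi J}b+y-a\|^2.
\end{equation}
The functions in the last minimum have first and second derivatives bounded by
$6$. Hence $F$ is $6$-Lipschitz and $F''\leq6$. Apply
Proposition~\ref{p:circle}(1)--(2) on each orbit $(e^{\phi J}Q,y)$, with
$\psi=\Phi$, $\ell=M$ and $\nu=|F''|$, and integrate. We find a set $Z$ with
$\mu(Z)\lesssim1/K$ such that, for $(Q,y)\notin Z$ and every generator, $F$ is
differentiable at $0$ and
\begin{equation}\label{e:parab}
F(\phi)\geq F(0)+F'(0)\phi-K\phi^2\qquad(|\phi|\leq1/M).
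\end{equation}

Let $I=[M^{-2}/2,M^{-2}]$. The map $(Q,u,s)\mapsto(Q,t+su)$, where $s\in I$, is
injective and has Jacobian $\det(G+s\Id)\geq\det G$. Also
$\beta\leq\|t+su\|\leq3$, and $\Phi(Q,t+su)\geq\Phi(Q,t)/e$ by \eqref{e:Phi}.
Let $\Omega_0$ be the event that $(Q,t+su)\in Z$ for almost all $s\in I$. Then
\eqref{e:law} gives $\PP(\Omega_0)\leq4eM^2\mu(Z)\lesssim1/K$.

Let $\omega\notin\Omega_0$, and choose $s\in I$ such that $y=t+su$ satisfies
$(Q,y)\notin Z$. Take $a\in A$ and $b\in QB$, and put $v=b+t-a$. We must show
that
\begin{equation}\label{e:goal}
\|b-\bar b\|^2\lesssim K\big(\scal{v}{u}+\|v\|^2\big).
\end{equation}
By \eqref{e:sep},
\begin{equation}\label{e:normal}
0\leq\scal{b-\bar b}{u}\leq\scal{v}{u}\leq\|v\|.
\end{equation}
Since $\|b-\bar b\|\leq2$, we may assume that $\|v\|\leq1$. The function
$q(\phi)=\frac12\|e^{\phi J}b+y-a\|^2$ then satisfies $q\geq F$ and
$q''\leq\|y-a\|\leq3$. We have $F(0)=s^2/2$, and this minimum is attained at
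$(\bar x,\bar b)$. It follows that $F'(0)=s\scal{J\bar b}{u}$. Thus
\begin{align}
\Delta&:=q(0)-F(0)=s\scal{v}{u}+\tfrac12\|v\|^2,\\
\alpha&:=q'(0)-F'(0)=s\scal{J(b-\bar b)}{u}+\scal{Jb}{v}\in[-3,3].
\end{align}
By \eqref{e:parab}, $\Delta+\alpha\phi+2K\phi^2\geq0$ for $|\phi|\leq1/M$. Taking
$\phi=-\alpha/(4K)$ gives $\alpha^2\leq8K\Delta$, and so
$s^2\scal{J(b-\bar b)}{u}^2\leq(16K+4)\Delta$. Now sum over $J$. Together with
\eqref{e:lagrange} and \eqref{e:normal}, this proves \eqref{e:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tail}]
For smooth sets, Propositions~\ref{p:D} and~\ref{p:P} provide an absolute
constant $c_1$ such that $\PP\{\kappa>M^{c_1}K\}\leq M^{c_1}/K$ whenever
$K\geq2M^2$. For thresholds below $2M^{c_1+2}$ the assertion is trivial.
Proposition~\ref{p:smooth} gives the general case.
\end{proof}

\begin{remark}[smoothed analysis]\label{r:smoothed}
Let $\operatorname{dist}$ be the metric on $\Omega$ that appears in \eqref{e:w}.
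Given any contact $\omega_0$, take $w$ proportional to
$\exp(-\Lambda\operatorname{dist}(\cdot,\omega_0))$. For $0<\eta\leq1$, the usual
volumetric covering bound and invariance show that a ball of radius $\eta/2$ has
uniform measure at least $(\eta/12)^{d^2+d}$. Hence
\begin{equation}
\PP\{\operatorname{dist}(\omega,\omega_0)>\eta\}
\leq(12/\eta)^{d^2+d}e^{-\Lambda\eta/2}.
\end{equation}
Perturbations of size $\eta$ therefore correspond to a value of $\Lambda$ that
is polynomial in $d$ and $1/\eta$.
\end{remark}

\section{Method of alternating projections (MAP)}\label{s:map}

Regularity of the contact does not make MAP fast. For comparison with DRA, we
record an elementary best case estimate. Exact rates for special sets can be
found in \cite[Section~4]{BDNP} and \cite{OSW}. That MAP terminates after one
step or not at all is also shown in \cite{LTT}.

\begin{proposition}[best case for MAP]\label{p:map}
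Let $A$ and $B$ be closed and convex with $A\cap B=\{0\}$, and let $\eta>0$.
Suppose that $B$ contains a closed ball of radius $\eta$ through $0$, and that
$A$ either contains such a ball or is a linear subspace. Then every MAP sequence
with $x_1\neq0$ satisfies
\begin{equation}
\varliminf_{n\to\infty}n\|x_n\|^2\geq\eta^2/32.
\end{equation}
If the contact is $\kappa$-regular, then also
$\varliminf_{n\to\infty}n\,d_B(x_n)\geq\eta^2/(32\kappa)$.
\end{proposition}
\begin{proof}
Since $A\neq\{0\}$, the set $A$ misses the interior of $B$. So there is a unit
vector $u$ satisfying \eqref{e:sep} with $\bar x=0$. The ball in $B$ has centre
$\eta u$, and the ball in $A$, if there is one, has centre $-\eta u$.

Put $y_n=P_Bx_n$, and let $n\geq1$. If $x_{n+1}=0$, then $y_n\in N_A(0)$ and so
$\|y_n\|^2\leq\scal{x_n}{y_n}\leq0$. In the same way, $y_n=0$ forces $x_n=0$.
Hence $x_n\neq0$ for all $n\geq1$.

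Write $y_n=x_n+g\nu$, where $g=d_B(x_n)>0$ and $\|\nu\|=1$. Since
$-\nu\in N_B(y_n)$ and $\eta(u-\nu)\in B$,
\begin{equation}
\tfrac{\eta}{2}\|\nu-u\|^2\leq-\scal{\nu}{y_n}\leq\scal{u-\nu}{y_n}.
\end{equation}
Thus $\|\nu-u\|\leq2\|y_n\|/\eta\leq2\|x_n\|/\eta$. There is also a unit vector
$\nu'\in N_A(x_n)$ with $\|\nu'-u\|\leq2\|x_n\|/\eta$. Indeed, take $\nu'=u$ if
$A$ is a subspace; otherwise normalize $y_{n-1}-x_n$ and argue as before. From
$\scal{\nu}{y_n}\leq0\leq\scal{\nu'}{x_n}$ we get $g\leq\scal{\nu'-\nu}{x_n}$.
Consequently,
\begin{equation}
\|x_{n+1}-x_n\|=\|P_A(x_n+g\nu)-P_A(x_n+g\nu')\|
\leq\|x_n\|\|\nu-\nu'\|^2\leq16\|x_n\|^3/\eta^2.
\end{equation}
It follows that $\varlimsup(\|x_{n+1}\|^{-2}-\|x_n\|^{-2})\leq32/\eta^2$, and
summation proves the first claim. For the second, \eqref{e:P} gives
$\|x_{n+1}\|^2\leq\|y_n\|^2\leq\kappa(g+g^2)$, where $g\to0$.
\end{proof}

\section{Douglas--Rachford algorithm (DRA)}\label{s:dra}

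We first consider a single pair of closed convex sets. Until the end of the
proof of Theorem~\ref{t:dra}, we assume only that
\begin{equation}
\boxed{\;\text{$A$ and $B$ have a $\kappa$-regular contact at $\bar x=0$, with
normal $u$.}\;}
\end{equation}
By \eqref{e:unique} and Fact~\ref{f:dra}, $\Fix T=\RR_+u$ and
$z_\infty=r_\infty u$ for some $r_\infty\geq0$. We set
\begin{equation}
\boxed{\;\rho=\max\{1,\|z_0\|\},\quad r_n=\scal{z_n}{u},\quad
\epsilon_n=\|z_n-z_\infty\|,\quad v_n=z_n-z_{n+1}.\;}
\end{equation}
The vectors $a_n^*=z_n-a_n$ and $b_n^*=R_Az_n-b_n$ belong to $N_A(a_n)$ and
$N_B(b_n)$, respectively. Hence
\begin{equation}
\sigma_n:=\sigma_A(a_n^*)+\sigma_B(b_n^*)
=\scal{a_n^*}{a_n}+\scal{b_n^*}{b_n}\geq0.
\end{equation}
Note also that $\|a_n^*\|\leq\|z_n\|\leq\rho$ and
$\|a_n\|\leq\epsilon_n\leq2\rho$, and that
\begin{equation}\label{e:v}
v_n=a_n-b_n=a_n^*+b_n^*\quad\text{and}\quad z_{n+1}=b_n+a_n^*.
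\end{equation}

\begin{proposition}[one DRA step]\label{p:step}
For every $\nnn$, we have $r_{n+1}\geq r_n$,
$\sigma_n=\scal{v_n}{z_{n+1}}$, and
\begin{align}
\epsilon_n^2-\epsilon_{n+1}^2
&=\|v_n\|^2+2\sigma_n+2r_\infty(r_{n+1}-r_n),\label{e:fejer}\\
\big\|a_n^*-\|a_n^*\|u\big\|^2
&\leq\kappa\big(\|a_n^*\|\sigma_n+\|v_n\|^2\big),\label{e:Dn}\\
\epsilon_{n+1}^2
&\leq8\kappa\big(r_{n+1}-r_n+\rho\sigma_n+2\|v_n\|^2\big).\label{e:bound}
\end{align}
\end{proposition}
\begin{proof}
By \eqref{e:sep}, $r_{n+1}-r_n=\scal{b_n-a_n}{u}\geq0$. By \eqref{e:v},
\begin{equation}
\scal{v_n}{z_{n+1}}=\scal{a_n^*+b_n^*}{b_n}+\scal{a_n-b_n}{a_n^*}=\sigma_n.
\end{equation}
Expanding $\|v_n+z_{n+1}-r_\infty u\|^2$ now gives \eqref{e:fejer}. Inequality
\eqref{e:Dn} is the homogeneous form of \eqref{e:D}. Finally, Fact~\ref{f:dra}
and \eqref{e:v} give
$\epsilon_{n+1}\leq2\|b_n\|+2\big\|a_n^*-\|a_n^*\|u\big\|$. So \eqref{e:bound}
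follows from \eqref{e:P} and \eqref{e:Dn}.
\end{proof}

In \cite{BDNP} the starting point forces $r_\infty>0$. For a general starting
point, the limit may be the apex of the ray $\Fix T$, where $\Id-T$ need not
satisfy a linear error bound. The convergence is nevertheless linear.

\begin{theorem}[DRA sequence]\label{t:dra}
The following hold:
\begin{enumerate}
\item If $r_\infty>0$ and $k=16\kappa(\rho+1/r_\infty)$, then
$\epsilon_{n+1}^2\leq\frac{k}{k+1}\epsilon_n^2$ for all $\nnn$.
\item If $r_\infty=0$ and $p=\lceil200\kappa^2\rho^2\rceil$, then
$\|v_{n+p}\|^2\leq\frac{p+1}{p+2}\|v_n\|^2$ for all $\nnn$.
\item In both cases, $\epsilon_n\leq320\kappa\rho^2/n$ for all $n\geq1$.
\end{enumerate}
In particular, $(z_n)_\nnn$ and $(a_n)_\nnn$ converge linearly.
\end{theorem}
\begin{proof}
(1): By \eqref{e:fejer} and \eqref{e:bound},
$\epsilon_{n+1}^2\leq k(\epsilon_n^2-\epsilon_{n+1}^2)$.

(2): We first show that both normal vectors are of the size of the residual.
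Since $r_n\leq0$, \eqref{e:sep} gives
$\scal{a_n^*}{u}\leq-\scal{a_n}{u}\leq\|v_n\|$. So $s=\|a_n^*\|$ satisfies
$s\leq\|a_n^*-su\|+\|v_n\|$. Using \eqref{e:Dn} and $\sigma_n\leq\rho\|v_n\|$,
we obtain
\begin{equation}
s^2\leq2\kappa\rho s\|v_n\|+4\kappa\|v_n\|^2,
\quad\text{and hence}\quad s\leq4\kappa\rho\|v_n\|.
\end{equation}
Thus $a_n^*$, $b_n^*$, and $z_n-b_n=a_n^*+v_n$ all have norm at most
$5\kappa\rho\|v_n\|$.

Firm nonexpansiveness of $T$ gives, for every $i$,
\begin{equation}\label{e:firm}
\|v_{i+1}\|^2+\|v_i-v_{i+1}\|^2\leq\|v_i\|^2.
\end{equation}
Put $j=n+p$. Since $\scal{a_j^*}{a_n-a_j}\leq0$ and
$\scal{b_j^*}{b_n-b_j}\leq0$,
\begin{equation}\label{e:upper}
\begin{aligned}
\scal{v_j}{z_n-z_j}
&\leq\scal{a_j^*}{a_n^*-a_j^*}+\scal{b_j^*}{(z_n-b_n)-(z_j-b_j)}\\
&\leq100\kappa^2\rho^2\|v_n\|^2\leq\tfrac p2\|v_n\|^2.
\end{aligned}
\end{equation}
On the other hand, for $n\leq i<j$, \eqref{e:firm} and the Cauchy--Schwarz
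inequality yield
\begin{equation}
\scal{v_j}{v_i}\geq\|v_j\|^2-\tfrac12\|v_i-v_j\|^2
\geq\|v_j\|^2-\tfrac p2\big(\|v_n\|^2-\|v_j\|^2\big).
\end{equation}
These $p$ vectors $v_i$ add up to $z_n-z_j$. Comparing with \eqref{e:upper}, we
find that $(p+2)\|v_j\|^2\leq(p+1)\|v_n\|^2$. Linear convergence follows because
$\epsilon_n\leq\sum_{i\geq n}\|v_i\|$.

(3): By \eqref{e:fejer} and \eqref{e:bound},
$\epsilon_{i+1}^2\leq
8\kappa\big(r_{i+1}-r_i+2\rho(\epsilon_i^2-\epsilon_{i+1}^2)\big)$.
Sum over $n\leq i<2n$ and use $r_\infty-r_n\leq\epsilon_n\leq2\rho$. This gives
$n\epsilon_{2n}^2\leq40\kappa\rho^2\epsilon_n$, that is,
\begin{equation}
(2n\epsilon_{2n})^2\leq160\kappa\rho^2\,(n\epsilon_n).
\end{equation}
By induction, $n\epsilon_n\leq160\kappa\rho^2$ whenever $n$ is a power of $2$.
The claim follows since $(\epsilon_n)_\nnn$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
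By Theorem~\ref{t:tail}, $\kappa=\kappa(\omega)$ is finite almost surely, and
$\kappa\lesssim1/\delta$ with probability at least $1-\delta$. When it is finite,
the infimum defining it is attained, by the proof of
Proposition~\ref{p:smooth}. DRA commutes with translations, so
Theorem~\ref{t:dra} gives (1) and \eqref{e:main2}.

Now let $z_0=t$. Since $t+\beta\BB\subseteq B_\omega\subseteq t+\BB$, we have
$\|z_0-\bar x\|\leq1$ and $r_\infty\geq\scal{z_0-\bar x}{u}\geq\beta$. Hence
$k\leq32\kappa/\beta$ in Theorem~\ref{t:dra}(1). Using also \eqref{e:fejer}, we
get
\begin{equation}\label{e:centre}
\max\{\|a_n-\bar x\|,\|a_n-b_n\|\}\leq\epsilon_n
\leq2\exp\Big(-\frac{\beta n}{128\kappa}\Big).
\end{equation}
This proves \eqref{e:main1}. Furthermore, firm nonexpansiveness gives
$(n+1)\|v_n\|^2\leq\sum_i\|v_i\|^2\leq\|z_0-\bar x\|^2\leq1$, and so
$n(\ve)\leq\ve^{-2}$. Together with \eqref{e:centre}, this shows that
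$n(\ve)\lesssim\min\{\kappa,\ve^{-2}\}\log(2/\ve)$. Finally,
Theorem~\ref{t:tail} gives
\begin{equation}
\EE\min\{\kappa,\ve^{-2}\}=1+\int_1^{\ve^{-2}}\PP\{\kappa>K\}\,dK
\lesssim\log(2/\ve),
\end{equation}
which proves (3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
If $t$ is interior to $A-QB$, then the constraint qualification holds and the
convergence is linear \cite{BNP,Phan}. To treat boundary points, we may assume
that $0\in A$ and that $0$ is interior to $B$. For integers $k\geq1$, set
$A_k=A\cap k\BB$ and $B_k=B\cap k\BB$. After scaling, Theorem~\ref{t:main}(1)
applies to $(A_k,B_k)$ with $L=\{0\}$ and $\Lambda=0$. For each $Q$, the radial
map from the sphere onto the boundary of $A_k-QB_k$ is Lipschitz. So, for almost
every $Q$, the exceptional translations for all $k$ together have
$(d-1)$-dimensional measure zero.

Let $t\in A-QB$ be a nonexceptional boundary point. It is a boundary point of
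$A_k-QB_k$ for all large $k$. For any DRA sequence of $(A,QB+t)$, the sequences
$(a_n)_\nnn$ and $(b_n)_\nnn$ are bounded. For large $k$ it is therefore also a
DRA sequence of $(A_k,QB_k+t)$, and so it converges linearly.
\end{proof}

We turn to exact rates. Suppose that $0\in A$, that $u\in N_A(0)$ is a unit
vector, and that $P_A$ is differentiable at $su$ for some $s>0$. Since $P_A$ is
the nonexpansive gradient of a convex function, the derivative $D$ is symmetric
with $0\preceq D\preceq\Id$; also $Du=0$. On $u^\perp$, write
$D=(\Id+s\mathcal K_A)^{-1}$, where the \emph{curvature operator}
$\mathcal K_A$ has eigenvalues in $[0,+\infty]$.

Let $r>0$, $\lambda=s/r$ and $a=P_A(ru+h)$. Then $\|a\|\leq\|h\|$ and
$a=P_A(su+\lambda h+(1-\lambda)a)$. Hence
$(\Id-D+\lambda D)a=\lambda Dh+o(\|h\|)$. It follows that $P_A$ is differentiable
at every point $ru$ with $r>0$, and that its derivative there is
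$(\Id+r\mathcal K_A)^{-1}$ on $u^\perp$ and $0$ on $\RR u$. The operator
$\mathcal K_B$ is defined in the same way, with $-u$ in place of $u$.

\begin{theorem}[exact rate]\label{t:exact}
Assume \eqref{e:AB}. For almost every $\omega$, the curvature operators
$\mathcal K_A$ of $A$ and $\mathcal K_B$ of $B_\omega$ exist at the contact, and
the following holds. If a DRA sequence has $r=r_\infty>0$ and does not terminate,
then $\|z_n-z_\infty\|^{1/n}$ converges. The limit is less than $1$ and is the
modulus of an eigenvalue of the operator
\begin{equation}\label{e:lin}
\tfrac12\Id+\tfrac12\big(2(\Id+r\mathcal K_B)^{-1}-\Id\big)
\big(2(\Id+r\mathcal K_A)^{-1}-\Id\big)\quad\text{on $u^\perp$}.
\end{equation}
\end{theorem}
\begin{proof}
By Rademacher's theorem and the coarea formula, there is $s>0$ such that $P_A$
and $P_B$ are differentiable at almost every point of the convex hypersurfaces
$\Sigma_A=\{d_A=s\}$ and $\Sigma_B=\{d_B=s\}$, respectively. Consider the triples
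$(x,y,Q)\in\Sigma_A\times\Sigma_B\times\SO(d)$ such that
$Q(y-P_By)=-(x-P_Ax)$. Smooth local frames on the sphere give local Lipschitz
parametrizations of this set by $\Sigma_A\times\Sigma_B\times\SO(d-1)$. With
$v=P_Ax-QP_By$, we have $\|P_Yv\|\geq\beta$, so the map
\begin{equation}
(x,y,Q)\mapsto\big((Q,P_Yv/\|P_Yv\|),\,P_Lv\big)\in\Omega\times L
\end{equation}
is locally Lipschitz. Its parameter space and its target both have dimension
$\dim\SO(d)+d-1$. Hence the triples for which $P_A$ is not differentiable at $x$,
or $P_B$ is not differentiable at $y$, have a null image.

If a curvature operator fails to exist at the contact $(\bar x,u)$ of $\omega$,
then this image contains $\{\omega\}\times L$: take $x=\bar x+su+l$ with
$l\in L$, and $y=Q^{-1}(\bar x-su-t)$. Such $\omega$ therefore form a null set.

For every other $\omega$ with $\kappa(\omega)<+\infty$, the operator
$T=\frac12(\Id+R_{B_\omega}R_A)$ is differentiable at $z_\infty=\bar x+ru$. Its
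derivative is \eqref{e:lin} on $u^\perp$ and the identity on $\RR u$. Apply
Fact~\ref{f:pituk} to $z_n-z_\infty$. The limit is less than $1$ by
Theorem~\ref{t:dra}(1), so the eigenvalue belongs to \eqref{e:lin}.
\end{proof}

If $A$ is a hyperplane, then \eqref{e:lin} becomes
$(\Id+r_\infty\mathcal K_B)^{-1}$. In the plane this is the rate
$1/(1+r_\infty f''_+(0))$ of \cite[Theorem~5.3]{BDNP}.

\begin{example}[the tail is optimal]\label{ex:sharp}
Let $d=2$, $A=L=\RR\times\{0\}$, $\Lambda=0$ and $K\geq1$. Let $B$ be the
intersection of $\BB$ with the disc of radius $K$ centred at $(0,K-\frac12)$.
Then \eqref{e:AB} holds with $\beta=\frac12$, so $M=4$. The boundary of $B$
contains an arc of radius $K$ and length at least $1$. With probability at least
$1/(2\pi K)$, the contact is an inner point of this arc other than its midpoint.

In that case, choose coordinates with $\bar x=0$ and $u=(0,1)$, start at the
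centre $t$ of $B_\omega$, and write $z_n=(\xi_n,r_n)$. Then $\xi_0\neq0$ and
$0<r_n\leq1$, and $\xi_{n+1}$ is the first coordinate of
$P_{B_\omega}(\xi_n,-r_n)$. If $\xi_{n+1}=0$, then this projection is $0$, which
forces $\xi_n=0$. So the sequence does not terminate. For large $n$ the
projection lies on the arc, and
\begin{equation}
\frac{\xi_{n+1}}{\xi_n}=\frac{K}{\sqrt{\xi_n^2+(K+r_n)^2}}
\to\frac{K}{K+r_\infty}\geq e^{-1/K}.
\end{equation}
Since $\|a_n-\bar x\|=|\xi_n|$, the factor $\delta$ in \eqref{e:main1} cannot be
replaced by any function of larger order as $\delta\downarrow0$. By
\eqref{e:centre}, the order $1/K$ in Theorem~\ref{t:tail} is optimal as well, as
a bound that is uniform over the sets.
\end{example}

\begin{remark}[limitations]\label{r:limits}
Let $A=[-1,1]\times\{0\}$, and let $B$ be the epigraph of $x^4/4$. After any
horizontal translation of $B$ by less than $1$, DRA converges sublinearly from
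the points of $A\smallsetminus B$ near the contact
\cite[Example~5.4(iii)]{BDNP}. So exceptional contacts exist, and translations
alone do not make them negligible. Next, for the epigraph of $x^2/2$ and
$z_0=(\xi_0,0)$ with $\xi_0>0$ small, the rate is $1/(1+r_\infty)$, where
$0<r_\infty\leq\xi_0$. So \eqref{e:main1} cannot hold uniformly in $z_0$.
\end{remark}

The table compares the two methods when $B$ has a $C^{1,1}$ boundary and $A$ is
a subspace or a body with a $C^{1,1}$ boundary. Its entries hold at almost every
contact, for every starting point from which MAP does not finish in one step.
The constants depend on the contact and on the starting point.

\begin{center}
\begin{tabular}{@{}r|ll@{}}\toprule
 & distance to the solution & steps to reach residual $\ve$\\ \midrule
MAP & at least of order $n^{-1/2}$ & at least of order $1/\ve$\\
DRA & $O(q^n)$ for some $q<1$ & $O(\log(1/\ve))$\\ \bottomrule
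\end{tabular}
\end{center}

The advantage of DRA observed in \cite{BDNP} thus persists in every dimension,
and for smooth sets it is typically exponential. Two questions remain open. We
do not know whether Theorem~\ref{t:main}(3) holds for a starting point chosen
without knowledge of an interior point of $B_\omega$, nor whether it extends to
more than two sets.

\appendix
\section{}\label{a:circle}

\begin{proof}[Proof of Proposition~\ref{p:circle}]
(1): The set $U$ is open. Each of its points is the centre of an open arc $I$ of
length $2\tau\leq2/\ell$ with $\nu(I)>K\tau$. On $I$, the function $\psi$ varies
by a factor of at most $e^2$, and so
$\int_I\psi\leq2e^2K^{-1}\int_I\psi\,d\nu$. A compact subset of $U$ has a minimal
finite cover by such arcs, and no point lies in more than two of them. Sum over
this cover and exhaust $U$.

(2): As measures, $|F''|\leq2\alpha\,d\phi-F''$. Moreover,
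$-\int\psi\,dF''=\int\psi'F'\leq\alpha\ell\int\psi$.

(3): If $p=\sum_kq_k^2$, then $(p')^2/p\leq4\sum_k(q_k')^2$. Divide the circle
into arcs of equal length $h\in[1/(2\ell),1/\ell]$. On each of them, $\psi$
varies by a factor of at most $e$. It therefore suffices to show that
$\int_I(q')^2\leq Ch^{-2}\int_Iq^2$, with an absolute constant $C$, for every
such arc $I=[\phi,\phi+h]$ and every trigonometric polynomial $q$ of degree at
most $2$. The function $y(x)=q(\phi+hx)$ solves
\begin{equation}
y^{(5)}+5h^2y'''+4h^4y'=0.
\end{equation}
The quotient $\int_0^1(y')^2\big/\int_0^1y^2$ is a continuous function of
$h\in[0,1]$ and of the initial data in the unit sphere of $\RR^5$. It is bounded
by compactness.
\end{proof}

\end{document}
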